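# Patience Divides the Horizon in Repeated Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated posted-price auctions for advertising inventory, strategic behavior by the buyer is usually treated as a cost that the seller should contain. We ask whether the seller can instead do *better* against a strategic buyer than against a truthful one. We work in the contextual model of Amin, Rostamizadeh and Syed, with i.i.d. contexts and a buyer of patience $H=1/(1-\gamma)$. For every convex class of valuations satisfying a mild nondegeneracy condition, the minimax regret over $T$ rounds is, up to logarithmic factors, $H$ plus the minimax regret against a truthful buyer over only $T/H$ rounds. For linear valuations in dimension $d\le\infty$ it is $\tilde\Theta(H+\min\{d,(T/H)^{2/3}\})$. In high dimension a truthful buyer therefore forces regret of order $T^{2/3}$, while a strategic buyer of patience $T^{2/5}$ allows regret $\tilde O(T^{2/5})$.

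## 1 Introduction

A publisher on an advertising exchange often sells a long stream of impressions to a single interested advertiser. Each impression comes with a *context*, which both parties see and which determines the advertiser's value. The publisher must learn this dependence from accepted and rejected prices, and the advertiser knows that her decisions are being used in this way.

Amin, Rostamizadeh and Syed [4] modeled this interaction as a repeated posted-price auction with i.i.d. contexts. They compared a *truthful* buyer, who accepts any price below her value, with a *surplus-maximizing* buyer, who best-responds to the seller's algorithm and discounts the future by a factor $\gamma$. Their LEAP algorithm has regret $\tilde O(T^{2/3})$ against both, with a bound that deteriorates as $\gamma\to1$. Some deterioration is necessary, since the regret is at least of order $H=1/(1-\gamma)$ [3]. This suggests that the truthful buyer is the seller's best case.

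However, a buyer who will give up surplus today to lower tomorrow's prices will also give it up to keep buying tomorrow. Suppose that values are $\frac12\pm\eta$ with equal probability, for a small $\eta$, and that the seller cannot tell the two kinds of context apart. Against a truthful buyer he loses $\eta$ per round. Against a patient buyer he can charge $\frac12-\eta/H$ and threaten to stop selling after a rejection. Until the end of the game is near she will accept even the bad goods, and the loss falls by a factor $H$.

This example does not yet give a learning algorithm. The seller does not know the mean value, and the buyer would like him to underestimate it. Moreover, a learned price is occasionally far too high. If every such error triggered an exclusion long enough to matter to the buyer, the cost of learning would be multiplied by $H$.

Our main contribution is to show that the whole factor $H$ can be gained while learning, and that no more can be gained. Writing $R_H^*(T)$ for the minimax regret, with $H=1$ denoting the truthful buyer, we prove for convex valuation classes that

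$$R^*_H(T)=\tilde\Theta\big(H+R^*_1(\lceil T/H\rceil)\big).$$

For rich classes the regret thus falls polynomially with patience before it rises. To our knowledge, this is the first result in this model in which strategic behavior lowers the minimax regret.

We begin with a learning scheme for a nearly truthful buyer. It loses few sales, so that the rest of its regret is surplus left to the buyer. We then add a fee that recovers all but an $\tilde O(1/H)$ fraction of this surplus while keeping her responses nearly truthful, and we prove a matching lower bound. We end with explicit rates for linear, kernel, Lipschitz and arbitrary valuations.

**Related Work:** The closest results concern the contextual model of [4]. The bound for LEAP scales with the inverse of the least eigenvalue of the context covariance, and hence at least linearly with the dimension. For linear valuations of fixed dimension, regret $O(\log\log T)$ is known against a truthful buyer [12], and $O(\log^2T)$ against a strategic buyer with fixed $\gamma$ [16]. For Lipschitz valuations, Drutsa [8] obtains $\Theta(T^{d/(d+1)})$ at fixed $\gamma$, matching the truthful rate [13]. These results allow adversarial contexts and have better logarithmic factors than ours, but none of them gains from patience. Neither do the bounds for noisy values [9], for delayed learning [10], or for menus [17].

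That bundling across time helps against forward-looking agents is well known in mechanism design when the value distribution, or at least its mean, is given [11, 5, 6, 1]. Our fee is a two-part tariff [15] collected through posted prices. We delay the use of the buyer's responses as in [4, 10], and Lemma 2 is a finite form of an argument of Nikishin [14].

## 2 Preliminaries

Let $\mathcal F$ be a convex class of functions from a context space $\mathcal X$ to $[-1,1]$, known to the seller. An instance consists of a distribution $\mathcal D$ on $\mathcal X$ and a function $f\in\mathcal F$ that is nonnegative almost surely. Both are unknown to the seller. In round $t\le T$, both parties see an independent context $x_t\sim\mathcal D$, the seller posts a price $p_t$, and the buyer, whose value is $v_t=f(x_t)$, chooses $a_t\in\{0,1\}$. The regret is

$$R(T)=\mathrm E\Big[\sum_{t=1}^T v_t-a_tp_t\Big].$$

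The seller commits to a possibly randomized algorithm, whose prices lie in a bounded real interval of his choice. The buyer knows $f$, $\mathcal D$ and the algorithm, but not future contexts or coin flips. At every history she maximizes $\mathrm E\sum_{s\ge t}\gamma^{s-t}a_s(v_s-p_s)$. Her *patience* is $H=1/(1-\gamma)\in[1,T]$, and $H=1$ gives the truthful buyer. Our bounds hold however she breaks ties. Let $R_H^*(T)$ be the infimum over algorithms of the supremum of $R(T)$ over instances.

Contexts $x^1,\dots,x^k$ are *$\eta$-shattered* if there are levels $y_i$ such that for each $\sigma\in\{\pm1\}^k$ some $g_\sigma\in\mathcal F$ has $\sigma_i(g_\sigma(x^i)-y_i)\ge\eta$ for all $i$. Let $\mathrm{fat}(\eta)$ be the supremum of such $k$, and define

$$\Phi(S)=\inf_{\eta>0}\ \{\mathrm{fat}(\eta)+\eta S\}.$$

We write $L=\lceil\log_2T\rceil$, and tildes hide powers of $L$. We assume that $T$ exceeds an absolute constant and adopt the usual measurability conventions for function classes.

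## 3 Truthful Buyer

In this section we construct the prices to which the fee will later be added. Fix an accuracy $\epsilon\in[1/T,1]$. A *rule* assigns to each context a possibly random number $q$, and the corresponding *base price* is $\bar q=\max\{q,-2\epsilon\}$. A *batch* uses one rule for a prescribed number of rounds.

A response is *nearly truthful* if the buyer accepts when $v>\bar q+\epsilon$ and rejects when $v<\bar q-\epsilon$. Since $v\ge0$, these conditions are unchanged if $\bar q$ is replaced by $q$. (If values are known to exceed $\epsilon$, the floor $-2\epsilon$ can be replaced by $0$.)

The *version space* $\mathcal V$ consists of those $g\in\mathcal F$ with $g(x_t)\ge\bar q_t-\epsilon$ on all accepted rounds of completed batches and $g(x_t)\le\bar q_t+\epsilon$ on all rejected ones. It is convex, shrinks with time, and contains $f$ as long as responses are nearly truthful. A batch that would make $\mathcal V$ empty is ignored.

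Let $\mathcal N$ be the largest, over sets of $2T$ contexts, of the sup-norm $\epsilon/4$-covering numbers of $\mathcal F$. Alon et al. [2] show that $\ln\mathcal N\le C(1+\mathrm{fat}(c_0\epsilon))\ln^2(2T/\epsilon)$ for absolute constants $C$ and $c_0\in(0,1]$. Assuming that this is finite, we set

$$M=12(\ln\mathcal N+4\ln T),\qquad n=\lceil200L^3M\rceil=O\big((1+\mathrm{fat}(c_0\epsilon))L^5\big).$$

We need two lemmas, both proved in Section A.1. The first is a standard margin bound in the style of [7].

**Lemma 1.** *Let $z_1,\dots,z_N$, with $N\le T$, be i.i.d. copies of a variable $z$ that includes a context $x$. Let $\Psi(z,u)$ be $2$-Lipschitz in $u\in\mathbb R^k$ for the sup norm. With probability at least $1-T^{-3}$, every $\mathbf g\in\mathcal F^k$ satisfies*

$$\Pr[\Psi(z,\mathbf g(x))>\epsilon]\le\frac{8\,\#\{i:\Psi(z_i,\mathbf g(x_i))>0\}+kM}{N}.$$

**Lemma 2.** *Let $K\subseteq\mathbb R^N$ be nonempty, convex and symmetric, with $N\le T$, and let $b>0$. There are $h_1,\dots,h_{L+1}\in K$ such that for all $h\in K$ and $\lambda>0$,*

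$$\#\{i:\ |h(i)|>\lambda,\ \max_j|h_j(i)|\le b\}\le bN/\lambda .$$

Algorithm 1 alternates between two phases. The probe phase tries perturbed prices, and uses Lemma 2 to concentrate them where $\mathcal V$ is still uncertain. The trim phase lowers the resulting estimate until it is rarely rejected. The perturbation $\xi$ is drawn by choosing $i$ uniformly from $\{0,\dots,L-1\}$ and then $\xi$ uniformly from $[-2^{1-i},2^{1-i}]$. All unspecified choices follow a fixed public convention.

---

**Algorithm 1** Base prices

For $N=n,2n,4n,\dots$, run the following epoch.

- Let $U_0=\mathcal X$. For $\ell=0,\dots,\log_2(N/n)$: (Probe phase)
  - Repeat $L$ times: pick $g\in\mathcal V$ and run a batch of length $N$. If $x\in U_\ell$, its rule uses $g(x)+\xi$ with probability $2^\ell n/N$. In all other cases it uses $q^\circ(x)$.
  - Apply Lemma 2 with $b=18\epsilon$ to $\mathcal V-\mathcal V$, evaluated on the contexts of the last batch. Let $U_{\ell+1}=\{x\in U_\ell:\max_j|h_j(x)|>16\epsilon\}$.
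- Pick $\hat f\in\mathcal V$ and let $q=\hat f$. For $m=n,2n,\dots,N$: (Trim phase)
  - Repeat $L$ times: run a batch of length $m$ with rule $q$, then pick $g\in\mathcal V$ and replace $q$ by $q-4\epsilon-(\hat f-g)^+$.
- Let $q^\circ=q$.

---

The first epoch never uses $q^\circ$. At most $O(L^3)$ batches begin within $T$ rounds.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds with probability $1-O(1/T)$. For every batch that is preceded only by batches with nearly truthful responses, its length $m$ and rule $q$ satisfy*

$$\Pr[v\le\bar q+\epsilon]\le\frac{2n}{m},\qquad \mathrm E(v-\bar q)^+\le C_0\Big(L^4\epsilon+\frac{L^2n}{m}\Big).\tag{1}$$

*Proof.* We apply Lemma 1 a total of $O(L^3)$ times, each time to one completed batch conditionally on the past, and assume that every application succeeds.

Say that $q$ *separates* $g$ if it lies between $f(x)$ and $g(x)$, at distance more than $2\epsilon$ from both. Take $\Psi=\max\{\min(f-q,q-g),\min(q-f,g-q)\}-\epsilon$. A nearly truthful round with $\Psi>0$ removes $g$ from $\mathcal V$. Hence, after a batch of length $m$ with rule $q$,

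$$\Pr[q\text{ separates }g]\le M/m\quad\text{for all }g\in\mathcal V.\tag{2}$$

*The probe phase.* Fix $\ell$. Let $g_1,\dots,g_L$ be the functions picked at this level, let $g_{L+1}$ be any member of $\mathcal V$ afterwards, and put $e_s=|g_s-f|$.

Suppose $x\in U_\ell$ has $e:=e_{s+1}(x)>\max\{8\epsilon,e_s(x)/2\}$. The prices that separate $g_{s+1}$ at $x$ form an interval of length at least $e/2$, lying within $\min\{3e,2\}$ of $g_s(x)$. One of the radii $2^{1-i}$ lies in $[\min\{3e,2\},6e]$, so $g_s(x)+\xi$ hits this interval with probability at least $1/(24L)$. By (2), such contexts have probability at most $24LM2^{-\ell}/n$.

On the part of $U_\ell$ outside these $L$ exceptional sets, $e_{L+1}\le\max\{8\epsilon,2^{1-L}\}=8\epsilon$. Therefore

$$\Pr[x\in U_\ell,\ |g-f|>8\epsilon]\le24L^2M2^{-\ell}/n\quad\text{for all }g\in\mathcal V.$$

Each $h_j$ is a difference of two members of $\mathcal V$, so a union bound over $2(L+1)$ functions gives $\Pr[U_{\ell+1}]\le2^{-\ell-1}$.

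Next let $h\in\mathcal V-\mathcal V$. For $\lambda\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$, apply Lemma 1 to $\Psi=\min\{|h|-\lambda,\ 18\epsilon-\max_j|h_j|\}$, which involves $2L+4$ members of $\mathcal F$. Together with Lemma 2 this gives

$$\Pr[x\in U_\ell\setminus U_{\ell+1},\ |h|>2\lambda]\le144\epsilon/\lambda+(2L+4)M/N.$$

Since $|h|\le2$, summing over $\lambda$ shows that $U_\ell\setminus U_{\ell+1}$ contributes $O(L\epsilon+LM/N)$ to $\mathrm E|h|$. The last set $U_{\ell+1}$ has probability at most $n/(2N)$. Thus at the end of the phase

$$\mathrm E|g-g'|=O(L^2\epsilon+n/N)\quad\text{for all }g,g'\in\mathcal V.\tag{3}$$

*The trim phase.* Let $q_k$, $m_k$ and $g_k$ be the rule, the length and the function picked in its $k$th batch, and let $\Delta_k=\hat f-q_k\ge0$. There are $O(L^2)$ updates, so (3) gives $\mathrm E(f-q_k)^+=O(L^4\epsilon+L^2n/N)$ for every rule, including the final one.

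Let $k>L$ and suppose $0\le f(x)\le q_k(x)+\epsilon$. Then $f(x)\le q_i(x)-3\epsilon$ for all $i<k$. If $q_i$ does not separate $g_i$ at $x$, then $g_i(x)\le q_i(x)+2\epsilon$, and so

$$\Delta_{i+1}(x)\ge2\Delta_i(x)+2\epsilon .$$

This cannot hold for all $i=k-L,\dots,k-1$, because it would give $\Delta_k(x)\ge2\epsilon(T-1)>1+\epsilon$ and hence $q_k(x)+\epsilon<0$. So by (2),

$$\Pr[f\le q_k+\epsilon]\le LM/m_{k-L}.$$

This is at most $2LM/m_k$ for the batches of the phase with $k>L$, and at most $LM/N$ for the final rule $q^\circ$. For $k\le L$ the first bound in (1) is trivial.

Finally, a probe batch of epoch $N$ departs from the previous epoch's $q^\circ$ with probability at most $\Pr[U_\ell]2^\ell n/N\le n/N$, and always has $v-\bar q\le3$. It therefore satisfies (1) as well. $\square$

Posting these base prices to a truthful buyer gives regret $\tilde O(n+\epsilon T)$. What matters for the next section is how this regret is composed. Lost sales account for only $\tilde O(n)$, and the term $\epsilon T$ is surplus kept by the buyer.

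## 4 Surplus-Maximizing Buyer

We now suppose that the seller knows bounds $1\le H_-\le H\le H_+\le T$ on the buyer's patience. Set

$$J=8L,\qquad D=\lceil20H_+L\rceil,\qquad\kappa=16J/H_- .$$

A *session* with rule $q$, fee $\phi\ge0$ and length $m$ consists of $m$ *recorded* rounds followed by $D$ further rounds. If the buyer has rejected the last $j$ offers of the session, and no longer run than that, the price is

$$p_t=\bar q_t+(j+1)\phi .$$

Thus the fee accrues in every round and is collected at the next purchase. If $\phi>0$ and $j$ reaches $J$, she is *suspended*, and the price is $2$ for the rest of the session. If the horizon interrupts a session, its last $D$ rounds (or all of them, if there are fewer) count as unrecorded.

Write $r=v-\bar q$ and $\mu=\mathrm E\,r^+$. In any round, both the buyer's surplus and the regret are at most $3$. Seen from a recorded round, the optimal discounted surplus from after the session therefore lies in

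$$[0,\,3H\gamma^D]\subseteq[0,\,T^{-2}].\tag{4}$$

So the value of either action exceeds its value in the isolated session by an amount in $[0,T^{-2}]$. In particular, when $\phi=0$ all recorded responses are nearly truthful.

We call a rule *admissible* if

$$\kappa\le\tfrac14,\qquad\Pr[r\le\epsilon]\le\tfrac12,\qquad\mu\le\frac{\epsilon H_-}{2J^2}.$$

**Bounding the effect of a low fee:** A fee just below $\mu$ leaves the buyer about $\kappa\mu$ per round. This is worth about $\kappa\mu H\ge16J\mu$ to her, which exceeds any arrears she can accumulate, so she intends to pay. A rejection then merely postpones the fee, and her decision depends almost entirely on the base price. An overpriced good costs the seller one sale and triggers no exclusion. The proof is in Section A.2.

**Lemma 3.** *Suppose the rule is admissible and $0<\phi\le\mu/(1+\kappa)$. With probability at least $1-T^{-3}$, all recorded responses are nearly truthful and the buyer is not suspended during the recorded rounds.*

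**Detecting a high fee:** A fee slightly above $\mu$ makes the buyer leave quickly. This lets the seller find $\mu$ without observing any values. The proof is in Section A.3.

**Lemma 4.** *Suppose $\kappa\le1/4$ and $\phi\ge\max\{\mu/(1-\kappa),T^{-2}\}$. In a session with $D$ recorded rounds, the buyer is suspended during those rounds with probability at least $1-T^{-3}$.*

---

**Algorithm 2** Selling a batch with rule $q$ and length $m$ by subscription

- Let $[\phi_-,\phi_+]=[0,3]$. Repeat $L$ times: (Fee search)
  - Run a session of length $D$ with rule $q$ and fee $\phi=(\phi_-+\phi_+)/2$.
  - If the buyer is suspended during its recorded rounds, set $\phi_+=\phi$. Otherwise set $\phi_-=\phi$.
- Run a session of length $m$ with rule $q$ and fee $(1-2\kappa)\phi_-$. Its recorded rounds form the batch, which is ignored if she is suspended during them. (Sale)

---

**Lemma 5.** *For an admissible rule, the responses in the batch are nearly truthful with probability $1-O(L/T^3)$. The expected regret of Algorithm 2 is at most*

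$$m\Pr[r\le\epsilon]+3\kappa\mu m+O(H_+L^2).$$

*Proof.* The search and the unrecorded rounds cost $O(LD)=O(H_+L^2)$. Every tested fee is at least $3\cdot2^{-L}\ge T^{-2}$. By Lemmas 3 and 4, except with probability $L/T^3$ the search maintains $\phi_+\ge\mu/(1+\kappa)$ and $\phi_-\le\mu/(1-\kappa)$. It ends with $\phi_+-\phi_-\le3/T$, so the final fee satisfies

$$(1-3\kappa)\mu-3/T\le\phi\le\mu/(1+\kappa).$$

Lemma 3, or (4) if $\phi=0$, now applies to the sale. When its conclusion holds, every rejection has $r_t\le\epsilon$ and at least $m-J$ fees are paid. The regret on the recorded rounds is then at most

$$\#\{t:r_t\le\epsilon\}+\sum_tr_t^+-(m-J)\phi .$$

Taking expectations gives the bound, since the failure events contribute $O(T\cdot L/T^3)$. $\square$

**Main result:** The seller takes his rules from Algorithm 1. Call a batch *long* if its prescribed length is at least $4n/\epsilon$. If $H_-\ge4C_0J^2L^4$, he sells the long batches by Algorithm 2. He runs every other batch as the recorded part of a session with fee $0$.

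**Theorem 2.** *For every convex class $\mathcal F$ and all $1\le H_-\le H_+\le T$, there is an algorithm whose regret against every buyer with patience $H\in[H_-,H_+]$ is*

$$R(T)=O\big(H_+L^5+(1+\Phi(T/H_-))L^{12}\big).$$

*Proof.* Let $S=T/H_-$ and $\epsilon=(1+\Phi(S))/(c_0S)\ge1/T$. Some $\eta$ has $\mathrm{fat}(\eta)+\eta S\le1+\Phi(S)$. Then $\eta\le c_0\epsilon$, so $\mathrm{fat}(c_0\epsilon)\le1+\Phi(S)$.

Suppose first that $\epsilon\le1$, and use the algorithm just described. A long batch satisfying (1) has $\Pr[r\le\epsilon]\le1/2$ and $\mu\le2C_0L^4\epsilon$, so its rule is admissible whenever Algorithm 2 is used. By Theorem 1, Lemma 5, (4) and induction over the batches, (1) holds for all batches with probability $1-O(1/T)$. The complementary event contributes $O(1)$ regret. Whether a rule satisfies (1) is determined before it is used, so we may add up conditional expectations batch by batch.

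- Lost sales in recorded rounds cost at most $2n$ per batch, for a total of $O(L^3n)$.
- Fee searches and unrecorded rounds cost $O(H_+L^5)$ in total.
- A batch that is not long leaves surplus $m\mu=O(L^4n)$, for a total of $O(L^7n)$.
- A long batch leaves surplus at most $3\kappa\mu$ per round under Algorithm 2. Otherwise it leaves at most $\mu$ per round, and $H_-=O(L^6)$. In either case the total is $O(L^{10}\epsilon T/H_-)$.

Substituting for $n$ and $\epsilon$ gives the bound.

If $\epsilon>1$, then $S=O(1+\Phi(S))$. Reset $\epsilon=1$ and use a single batch with $q\equiv-2$, so that $r\in[2,3]$. If $H_-\ge6J^2$ this rule is admissible and we use Algorithm 2. Otherwise we use fee $0$. The regret is $O(H_+L^2+SL^2)$. $\square$

In particular, knowing $H$ within a constant factor suffices for regret $\tilde O(H+\Phi(T/H))$.

**Bounding the regret from below:** One might hope to do better still, for instance by inducing the buyer to encode $f$ in her responses. We rule this out whenever lost sales can be costly.

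**Assumption 1.** *$\mathcal F$ contains the zero function and a function $f_0\ge c>0$.*

**Theorem 3.** *Under Assumption 1, $R_H^*(T)\ge c'\,(H+\Phi(T/H)/L)$, where $c'>0$ depends only on $c$. This holds even if the seller knows $\mathcal D$.*

Section A.4 gives the proof, whose idea is as follows. Low regret means few rejections, and a transcript with few rejections carries little information, whatever code the buyer uses. At most times there is therefore a second plausible valuation that has the same mean as the true one but differs from it on many contexts. Whenever the current good is worth more to the true buyer, she can collect the difference by imitating the second one from then on. This keeps her discounted continuation surplus at order $\eta$, and maintaining it costs the seller order $\eta/H$ per round.

Applying Theorems 2 and 3 once with patience $H$ and horizon $T$, and once with patience $1$ and horizon $\lceil T/H\rceil$, gives the relation announced in the introduction.

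**Corollary 1.** *For every convex class satisfying Assumption 1 and every $1\le H\le T$,*

$$R_H^*(T)=\tilde\Theta\big(H+\Phi(T/H)\big)=\tilde\Theta\big(H+R_1^*(\lceil T/H\rceil)\big).$$

## 5 Extensions

**Linear and kernel valuations:** In the model of [4], $f(x)=w^*\cdot x$, where $w^*$ and $x$ lie in the unit ball of a Hilbert space of dimension $d\le\infty$. The infinite-dimensional case covers kernel valuations. We need no assumption on the covariance of the contexts.

**Corollary 2.** *In this model, $R_H^*(T)=\tilde\Theta\big(H+\min\{d,(T/H)^{2/3}\}\big)$, with constants independent of $d$.*

*Proof.* A $d$-dimensional space of functions shatters at most $d$ points. If $k$ contexts are $\eta$-shattered, averaging over signs gives $k\eta\le\mathrm E\|\sum_i\sigma_ix^i\|\le\sqrt k$. Hence $\Phi(S)\le\min\{d,2S^{2/3}\}$, and Theorem 2 gives the upper bound.

For the lower bound, take orthonormal vectors $e_i$ and restrict the contexts to $e_1$ and $(e_1+e_i)/\sqrt2$ for $i\ge2$. Assumption 1 then holds with $f_0(x)=e_1\cdot x$. For $1\le k\le d-1$, the vectors $k^{-1/2}\sum_{i\le k}\sigma_ie_{i+1}$ shatter $k$ contexts at scale $1/\sqrt{2k}$, so $\Phi(S)\ge\min\{k,S/\sqrt{2k}\}$. Take $k=\min\{d-1,\lfloor S^{2/3}\rfloor\}$ and apply Theorem 3. When $d=1$ the term $H$ suffices. $\square$

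For $d\ge T^{2/3}$ and $H=T^\beta$, the regret exponent is $\max\{\beta,\frac23(1-\beta)\}$. It is below the truthful exponent $2/3$ for every $0<\beta<2/3$, and its minimum is $2/5$.

**Lipschitz valuations:** For fixed $d$, the $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$ have $\mathrm{fat}(\eta)=\Theta(\eta^{-d})$ for $\eta\le1/2$. Thus

$$R_H^*(T)=\tilde\Theta\big(H+(T/H)^{d/(d+1)}\big).$$

With i.i.d. contexts, the exponent $d/(d+1)$ of [8, 13] can therefore fall as low as $d/(2d+1)$.

**Arbitrary valuations:** If $\mathcal F$ consists of all functions from an infinite set to $[0,1]$, then $\Phi(S)=S/2$ and $R_H^*(T)=\tilde\Theta(H+T/H)$. No valuation model can be learned here, yet a buyer of patience $\sqrt T$ allows regret $\tilde O(\sqrt T)$ against the full value of the goods.

## 6 Conclusion

We have determined, up to logarithmic factors, how a buyer's patience affects the minimax regret of repeated contextual auctions with convex valuation classes. It adds a cost $H$ and divides the horizon by $H$. The gain relies on a buyer who knows the context distribution and is willing to pay more than her value on some rounds. Our logarithmic factors are large, and we do not claim that Algorithm 1 is computationally efficient. It would be interesting to improve both, and to determine how much of the gain remains when the buyer can foresee future contexts.

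## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $\mathbf g$ violates the inequality, and let $A$ be its sample count. Draw an independent second sample of size $N$, and let $B$ count its points with $\Psi>\epsilon$. Since $\mathrm EB>8A+kM\ge8$, Chebyshev's inequality gives $B>4A+kM/2$ with probability at least $1/2$.

Replace each component of $\mathbf g$ by an element of an $\epsilon/4$-cover on the double sample. This changes $\Psi$ by at most $\epsilon/2$. Let $A'$ and $B'$ count the points in the two samples where the new value exceeds $\epsilon/2$. Then $A'\le A$ and $B'\ge B$, so $Z=A'+B'\ge kM/2$ and $B'-A'\ge3Z/5$.

Now swap corresponding points of the two samples independently at random. For a fixed tuple of cover elements, $Z$ is fixed and $B'-A'$ is a sum of at most $Z$ independent signs. By Hoeffding's inequality, the event above has probability at most $e^{-9Z/50}\le e^{-kM/12}$. The failure probability is therefore at most $2\mathcal N^ke^{-kM/12}\le T^{-3}$. $\square$

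*Proof of Lemma 2.* Take a maximal family of disjoint nonempty coordinate sets $A_s$, each having some $u_s\in K$ with $|u_s|>bN/|A_s|$ on $A_s$. For independent random signs, the vector $\sum_s\pm(|A_s|/N)u_s$ lies in $K$. At a coordinate in $A_s$ its absolute value exceeds $b$ with probability at least $1/2$, as one sees by conditioning on the other signs.

Since $N2^{-L-1}<1$, some $L+1$ such vectors have $\max_j|h_j|>b$ on all of $\bigcup_sA_s$. The set counted in the lemma is then disjoint from every $A_s$. If it had more than $bN/\lambda$ elements, it could be added to the family, contradicting maximality. $\square$

### A.2 Proof of Lemma 3

Consider the session in isolation. Let $W_k(j)\in[0,3H]$ be the buyer's optimal value with $k$ rounds left and $j$ consecutive rejections, before the context is drawn. Thus $W_0(j)=W_k(J)=0$.

*The subscription is worth keeping.* Suppose she starts with $j=0$ and accepts exactly when $r>0$, until suspended. She is ever suspended with probability at most $T2^{-J}\le1/2$, and each fee is paid at most once and no earlier than it accrues. Whether she is suspended in a round is decided before that round's context is drawn. So for $k\ge H$,

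$$W_k(0)\ge\tfrac12(\mu-\phi)H(1-\gamma^k)\ge\tfrac14\kappa\phi H\ge4J\phi .$$

Admissibility implies $\gamma\ge1/2$. Accepting when $r>0$ in state $J-1$ therefore gives

$$\gamma W_{k+1}(J-1)\ge\tfrac14\big(\gamma W_k(0)-J\phi\big)\ge\phi.\tag{5}$$

*The acceptance thresholds.* In state $j<J$, the advantage of accepting over rejecting is $r-\theta_k(j)$, where

$$\theta_k(j)=\sum_{i=0}^je_k(i),\qquad e_k(i)=\phi-\gamma\big(W_{k-1}(i)-W_{k-1}(i+1)\big).$$

With $\psi(\theta)=\mathrm E\max\{r,\theta\}$, the Bellman equation reads

$$W_k(j)=\gamma W_{k-1}(0)-(j+1)\phi+\psi(\theta_k(j)).$$

Subtracting the equations for $j$ and $j+1$ gives, for $j\le J-2$,

$$e_{k+1}(j)=\phi/H+\gamma\,s_{k,j}\,e_k(j+1),\tag{6}$$

where $s_{k,j}\in[0,1]$ is the slope of $\psi$ between $\theta_k(j)$ and $\theta_k(j+1)$, taken to be $0$ if they coincide.

By (5), $e_k(J-1)\in[-3H,0]$ for $k\ge H+2$. Iterating (6) gives $e_k(j)\le J\phi/H$ for all $j$ and all $k\ge H+2+J$. Hence $\theta_k(j)\le J^2\phi/H\le\epsilon/2$ for these $k$.

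On $(-\infty,\epsilon/2]$ the slope of $\psi$ is at most $\Pr[r\le\epsilon]\le1/2$. Iterating (6) again gives $e_k(j)\ge-3H2^{-(J-1-j)}$ for $k\ge H+2+2J$. For $j<J/2$ it follows that

$$\theta_k(j)\ge-6H2^{-J/2}\ge-6T^{-3}\ge-\epsilon/2 .$$

*The full game.* Every recorded round has $k>D\ge H+2+2J$. By (4), the buyer's true advantage from accepting is within $T^{-2}<\epsilon/2$ of $r-\theta_k(j)$. She is therefore nearly truthful whenever $j<J/2$. To reach $j=J/2$ in the recorded rounds she must meet $J/2$ consecutive rounds with $r\le\epsilon$, which has probability at most $T2^{-J/2}\le T^{-3}$. $\square$

### A.3 Proof of Lemma 4

Condition on any history at the start of a recorded round in which the buyer is not suspended, and number the rounds from this one as $i=0,1,\dots$. Let $\tau$ be the number of remaining rounds of the session in which she is not suspended, and let $X=\mathrm E\sum_{i<\tau}\gamma^i$.

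The event $\{\tau>i\}$ is decided before round $i$, so her expected discounted surplus in the session, before fees, is at most $\mu X$. For $i<\tau-J$, the fee accruing in round $i$ is paid by round $i+J$. Her expected discounted fees are thus at least

$$\phi\,\mathrm E\sum_{J\le i<\tau}\gamma^i\ge\phi(X-J).$$

Her optimal continuation value is nonnegative, so (4) gives

$$0\le(\mu-\phi)X+J\phi+T^{-2}\le\phi\,(J+1-\kappa X).$$

Hence $X\le2J/\kappa\le H/8$. When $\tau\ge\lceil H\rceil$ we have $\sum_{i<\tau}\gamma^i\ge H/2$, so $\Pr[\tau\ge\lceil H\rceil]\le1/4$. More than $D$ rounds remain, so $\tau<\lceil H\rceil$ means that she is suspended.

The recorded rounds contain $2L$ consecutive blocks of length $\lceil H\rceil$. Applying this bound at the start of each, she survives all of them with probability at most $4^{-2L}\le T^{-3}$. $\square$

### A.4 Proof of Theorem 3

Fix an algorithm and an optimal strategy for each buyer type. Let $u_t=a_t(v_t-p_t)$, and let $W_t$ be the buyer's continuation value after seeing $x_t$ and $p_t$. She can always reject, so $W_t\ge0$. Since $\mathrm EW_t=\mathrm Eu_t+\gamma\mathrm EW_{t+1}$,

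$$R(T)=\mathrm E\sum_t(1-a_t)v_t+\mathrm EW_1+\frac1H\sum_{t\ge2}\mathrm EW_t.\tag{7}$$

*The term $H$.* This part is known [3, 17], and we include it for completeness. Use a single context and the types $f_0$ and $f_0/2$. Let $X=\mathrm E\sum_t\gamma^{t-1}a_t$ under the lower type. By (7), the regret against that type is at least $\frac c2(\sum_t\gamma^{t-1}-X)$. The higher type can imitate her, so the regret against it is at least $\frac c2X$. As $\sum_{t\le T}\gamma^{t-1}\ge H/2$, we obtain

$$R_H^*(T)\ge cH/8.\tag{8}$$

*The instances.* Write $\Phi=\Phi(T/H)$, which we may assume is positive, and let $\eta=\Phi H/(2T)$. The definition of $\Phi$ gives $\mathrm{fat}(\eta)\ge k:=\lceil\Phi/2\rceil$. Let $\mathcal D$ be uniform on $k$ contexts that are $\eta$-shattered by functions $g_\sigma$, and put

$$f_\sigma=(1-c/4)f_0+(c/4)g_\sigma\in\mathcal F .$$

These functions take values in $[c/2,1]$. Draw $\sigma$ uniformly from $\{\pm1\}^k$. Let $\bar R$ be the average regret and $A$ the expected number of rejections. By (7), $\bar R\ge cA/2$.

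*Few rejections carry little information.* Fix $t$. Let $\mathcal H_t$ be the public history before round $t$, and let $Y=(\mathcal H_t,\lfloor T\,\mathrm E_{\mathcal D}f_\sigma\rfloor)$. Given the past, the next context and price are independent of $\sigma$. By the chain rule, with entropy $\mathrm{Ent}$ measured in bits,

$$I(\sigma;Y)\le\sum_s\mathrm{Ent}(a_s)+\log_2(T+1)\le L(A+2).$$

Here we used $\mathrm{Ent}(a_s)\le L\Pr[a_s=0]+2/T$, which follows by bounding entropy by cross-entropy against a coin of bias $1/T$.

If $L(A+2)>k/2$, then

$$\bar R\ge\frac c2\Big(\frac{\Phi}{4L}-2\Big).\tag{9}$$

Suppose instead that $L(A+2)\le k/2$. Then $\sum_i\mathrm{Ent}(\sigma_i\mid Y)\ge k/2$ for every $t$. Let $\pi_i=\Pr[\sigma_i=1\mid Y]$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so Jensen's inequality gives $\frac1k\sum_i\mathrm E\,\pi_i(1-\pi_i)\ge1/16$.

Draw $\sigma'$ from the conditional law of $\sigma$ given $Y$, conditionally independently of everything else, and let $\delta=f_\sigma-f_{\sigma'}$. Then $|\delta|\le1$ and $|\mathrm E_{\mathcal D}\delta|\le1/T$. Also $\delta(x^i)\ge c\eta/2$ when $\sigma_i=1$ and $\sigma'_i=-1$. Since $x_t$ is uniform and independent of $(\sigma,\sigma')$,

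$$\mathrm E\,\delta(x_t)^+\ge c\eta/32.\tag{10}$$

*Imitation.* After seeing $(\mathcal H_t,x_t,p_t)$, type $\sigma$ may follow the strategy of type $\sigma'$. Write $\mathrm E'$ for expectation under this continuation, and let $Z_t=\mathrm E'\sum_{s\ge t}\gamma^{s-t}(1-a_s)$. The continuation value of type $\sigma'$ is nonnegative, so

$$W_t\ge\mathrm E'\sum_{s\ge t}\gamma^{s-t}a_s\delta(x_s)\ge\delta(x_t)-H/T-Z_t .$$

As $W_t\ge0$, the outer inequality also holds with $\delta(x_t)^+$ in place of $\delta(x_t)$.

The tuples $(\sigma',\mathcal H_t,x_t,p_t)$ and $(\sigma,\mathcal H_t,x_t,p_t)$ have the same law. Hence $\mathrm EZ_t=\sum_{s\ge t}\gamma^{s-t}\Pr[a_s=0]$, and so $\sum_t\mathrm EZ_t\le HA$. Combining this with (7) and (10),

$$\bar R\ge\frac1H\sum_t\mathrm EW_t\ge\frac{c\eta T}{32H}-1-A.$$

Since $A\le2\bar R/c$, we conclude that

$$(1+2/c)\bar R\ge c\Phi/64-1.\tag{11}$$

Every algorithm satisfies (9) or (11), and (8) absorbs the additive constants in both. This proves the theorem. $\square$
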